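# Curvature and Diameter Set Sharp Limits on Recovering Manifold Structure From Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local averaging turns noisy samples of a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$ into points close to $\mathcal M$. Shen, Wang, Lamy, Avagyan and Wright proved this for Gaussian noise with norm up to a constant times the reach $\tau$. They measure the complexity of $\mathcal M$ by $L=\kappa\operatorname{diam}(\mathcal M)$, extrinsic curvature times intrinsic diameter. We determine how far guarantees in these parameters can be improved by any estimator. As $L\to\infty$, two limits are set by one constant $\beta_d$, the largest exponential rate at which volume can grow with $L$. Producing one accurate point takes $e^{(\beta_d+o(1))L}$ samples in the worst case, and local averaging attains this exponent. Denoising on a known manifold has a sharp worst-case threshold at variance $\sigma^2=\tau^2/(\beta_dL)$. We prove $\sqrt{(d-1)(d+2)/2}\le\beta_d\le\sqrt2\,(d-1)$, so that $\beta_2=\sqrt2$. In particular, the largest area of a surface with reach at least $\tau$ and diameter at most $\Delta$ is $\tau^2e^{(\sqrt2+o(1))\Delta/\tau}$. The examples are stacks of arithmetic hyperbolic manifolds embedded by harmonic forms.

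## 1 Introduction

Guarantees for manifold denoising need a measure of how much manifold there is. A common choice is volume. In their analysis of two-round local averaging, Shen et al. [1] use $\kappa\operatorname{diam}(\mathcal M)$, which controls volume through comparison with hyperbolic space. When $\sigma\sqrt D\lesssim\tau$, they obtain accurate landmarks from minibatches of polynomial size. They ask how much larger the noise can be.

The comparison with hyperbolic space might seem wasteful. To saturate it, a closed manifold must be as negatively curved as its embedding permits, must keep expanding exponentially out to its diameter, and must avoid itself. We construct surfaces that do all three at the optimal exponential rate. In higher dimensions our explicit rate is within a factor of two of optimal. In every dimension, we show that the extremal rate determines the statistical limits exactly.

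> **Our results (sketch),** for large $L=\kappa\operatorname{diam}(\mathcal M)$:
> - The largest volume is $\kappa^{-d}e^{(\beta_d+o(1))L}$, with $\beta_2=\sqrt2$ and $\beta_d\asymp d$.
> - An accurate landmark costs $e^{(\beta_d+o(1))L}$ samples.
> - The denoising error jumps from $O(\sigma\sqrt d)$ to at least $\tau$ at $\sigma^2=\tau^2/(\beta_dL)$.

The examples also show that the volume estimate in [1, Lemma D.1] is false for $d=2,3$. Repairing it changes only constants in the main theorem of [1].

## 2 Relation to the Literature

Li and Yao [2] analyze local means at small noise. Fefferman and coauthors treat large noise, for manifold fitting [3] and for denoising by convex relaxation [4], with bounds that depend on volume or on a lower bound for the mass of balls. The minimax bounds of Genovese et al. [5] fix the geometry and let the sample size grow. Kiani, Wang and Weber [6] obtain hardness of learning from exponentially long curves of controlled reach. Such curves also have exponentially large intrinsic diameter, so they do not test the parametrization of [1].

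The upper bound on $\beta_d$ is standard: sectional curvature is at least $-2\kappa^2$, and Bishop's inequality applies (see, e.g., [7]). Our geometric contribution is the lower bound. Budzinski, Curien and Petri [8] construct hyperbolic surfaces of asymptotically minimal diameter, but do not consider embeddings. Gromov [9], Petrunin [10], and Chodosh and Li [11] minimize the curvature of immersions into a ball, with no constraint on intrinsic diameter. We know of no earlier matching example for the volume bound, or sharp statistical threshold in these parameters.

Several ingredients are borrowed. Our surfaces locally approximate Calabi's embedding of the hyperbolic plane in Hilbert space [12], through Kazhdan's theorem on Bergman metrics [13]. The use of congruence surfaces to obtain large Jacobians goes back to Buser and Sarnak [14]. The gluing combines de Bruijn graphs with the random domatic coloring of [15]. Lemma D.4 is a Gaussian comparison in the style of Slepian and Kahane.

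## 3 Problem Formulation

Manifolds are smooth, compact, connected and without boundary, of dimension $d\ge2$. An immersed manifold has *curvature at most $\kappa$* if its unit-speed geodesics have Euclidean acceleration at most $\kappa$. We write $d_{\mathcal M}$ for intrinsic distance and $B(x,r)$ for closed intrinsic balls.

Rescale so that $\kappa=1$. Reach $\tau$ implies curvature at most $1/\tau$, so we take $0<\tau\le1$. Let $\mathfrak M(d,D,\tau,L)$ be the class of $d$-dimensional $\mathcal M\subset\mathbb R^D$ with curvature at most $1$, reach at least $\tau$ and intrinsic diameter at most $L$. As in [1], we observe independent samples
$$x_i=x_{i,\natural}+z_i,\qquad x_{i,\natural}\sim\mathrm{Unif}(\mathcal M),\quad z_i\sim\mathcal N(0,\sigma^2I_D).$$
*Landmarking* asks for a point $\hat q$ with $\operatorname{dist}(\hat q,\mathcal M)$ small. *Signal estimation* asks for $x_{1,\natural}$. These are the tasks of Theorem 4.1 and Corollary 4.2 of [1].

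Let $V_d(L)$ be the supremum of the volumes in these classes over all $D$ and $\tau$. Set
$$\beta_d=\limsup_{L\to\infty}\frac{\log V_d(L)}{L},\qquad \gamma_d=\sqrt{\frac{(d-1)(d+2)}2}.$$

## 4 Main Results: Volume, Sample Size and Noise

Fix $d\ge2$, $\varepsilon\in(0,\frac12)$ and $\tau\in(0,1]$. There are constants $C_0=C_0(d,\varepsilon)$ and $\tau_0=\tau_0(d,\varepsilon)\in(0,1]$, **with $\tau_0=1$ when $d=2$**, for which the following theorems hold for all large $L$. The parameters $D,\sigma,n$ may vary with $L$, and $C$ denotes an absolute constant.

**Theorem 4.1 (Volume Growth).** *We have*
$$\gamma_d\le\beta_d\le\sqrt2\,(d-1).$$
*For every $D\ge C_0L$, the class $\mathfrak M(d,D,\tau_0,L)$ contains a manifold of volume at least $e^{(1-\varepsilon)\beta_dL}$.*

The two bounds agree at $d=2$, which gives the area formula in the abstract. Lemma D.1 of [1] would imply $\beta_d\le d-1$, whereas $\gamma_2=\sqrt2$ and $\gamma_3=\sqrt5$. Its proof bounds sectional curvature below by $-\kappa^2$ in place of $-2\kappa^2$.

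**Theorem 4.2 (Sample Size for Landmarking).** *Suppose $D\ge C_0L$ and $\sigma\sqrt D\le\tau$.*

*(a) Let $\tau\le\tau_0$ and $n\le e^{(1-\varepsilon)\beta_dL}$. For every estimator $\hat q$ based on $n$ samples, there is $\mathcal M\in\mathfrak M(d,D,\tau,L)$ such that, with probability $1-o(1)$,*
$$\operatorname{dist}(\hat q,\mathcal M)\ge c\,\sigma\sqrt{D/L},\qquad c=c(d,\varepsilon,\tau)>0.$$

*(b) Let $\log D=o(L)$, $\sigma\ge1/D$ and $n=\lceil e^{(1+\varepsilon)\beta_dL}\rceil$. Let $\hat q$ be the average of the $D$ nearest neighbors of $x_1$. For every $\mathcal M\in\mathfrak M(d,D,\tau,L)$, with probability $1-o(1)$,*
$$\operatorname{dist}(\hat q,\mathcal M)\le C\sigma\sqrt{dL}.$$

The lower bound applies under the hypotheses of [1]. For example, take $D=L^{13}$ and $\sigma=D^{-2/3}$. Then [1] gives error $O(\sigma\sqrt{dL})$ from minibatches of size polynomial in $L$. By part (a), any method reading fewer than $e^{(1-\varepsilon)\beta_dL}$ samples has worst-case error $\Omega(\sigma L^6)$. The stream that fills those minibatches must therefore be exponentially long. By part (b), no method has a better exponent than local averaging.

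**Theorem 4.3 (Noise Threshold for Signal Estimation).** *Let $\sigma_\star^2=\tau^2/(\beta_dL)$.*

*(a) Let $\tau\le\tau_0$, $D\ge C_0L$ and $\sigma^2\ge(1+\varepsilon)\sigma_\star^2$. There is $\mathcal M\in\mathfrak M(d,D,\tau,L)$ on which every estimator, even one that knows $\mathcal M$, has $\|\hat x-x_{1,\natural}\|\ge\tau$ with probability at least $1-\varepsilon$.*

*(b) Let $\sigma^2\le(1-\varepsilon)\sigma_\star^2$. For every $D$ and every $\mathcal M\in\mathfrak M(d,D,\tau,L)$, a nearest point $\hat x\in\mathcal M$ to $x_1$ satisfies $\|\hat x-x_{1,\natural}\|\le C\sigma\sqrt d$ with probability at least $1-e^{-d}-o(1)$.*

For surfaces constrained only by reach $\tau$ and diameter $\Delta$, the threshold is
$$\sigma_\star^2=\frac{\tau^3}{\sqrt2\,\Delta}.$$
With $D=\lceil C_0L\rceil$, failure already occurs at $\sigma\sqrt D=O(\tau)$. Thus $d\ll D$ alone does not allow signal estimation beyond the noise scale of [1]. A worst-case gain by an unbounded factor is possible exactly when $L=o(D)$.

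## 5 Framework of Analysis and Proof Ideas

### 5.1 Seeds: Fast Growth at One Scale

Call a submanifold $N\subset\mathbb R^m$ a *$(\gamma,T)$-seed* if it has curvature at most $1$ and every ball of radius $T$ has volume at least $e^{\gamma T}$.

**Proposition 5.1 (Hyperbolic Seeds).** *For $0<\gamma<\gamma_d$ and all large $T$, there is a $(\gamma,T)$-seed. If $d=2$, it can be chosen with reach at least $1$.*

Petrunin's form of the Gauss equation [10] shows that curvature at most $1$ forces scalar curvature at least $-d(d+2)/2$. Equality requires zero mean curvature and unit acceleration in every direction. A hyperbolic metric with this scalar curvature has growth rate $\gamma_d$. We approach it by using harmonic functions as coordinates and averaging them over the hidden symmetries of an arithmetic manifold.

### 5.2 Stacks: Growth Out to the Diameter

A seed may have enormous diameter. We take $K$ copies, translate the $j$-th along a unit vector $w_j$, and join the copies by sparse tubes. Slowly inflating the manifold near each tube keeps the curvature at most $1$.

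Each index $j$ will have a *side*, $0$ or $1$. Given orthogonal Euclidean spaces $E_0,E_1$, a *code* is a choice of unit vectors $w_j\in E_{\mathrm{side}(j)}$. It is *separated* if $|\langle w_j,w_k\rangle|\le\eta$ for $j\ne k$.

**Proposition 5.2 (Stacks).** *Let $\gamma>0$ and $0<\eta\le1/40$. Let $N\subset\mathbb R^m$ be a $(\gamma,T)$-seed with $T\ge T_0(d,\gamma,\eta)$. Let $\tau\le\min\{1,\operatorname{reach}N\}$ and $A=\tau\sqrt{2/(1-\eta)}$.*

*For all large $L$ there are an integer $K\in[e^{(1-4\eta)\gamma L},e^{\gamma L}]$, a Riemannian $d$-manifold $\mathcal S$ of diameter at most $L$ and volume at least $K$, and smooth maps $b:\mathcal S\to\mathbb R^{2m}$ and $a_1,\dots,a_K:\mathcal S\to[0,C_d]$ with these properties.*

1. *For every code, $\Phi_w=(b,\sum_ja_jw_j)$ is an isometric immersion of curvature at most $1$. For a separated code, it is an embedding of reach at least $\tau$.*
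2. *At each point, at most one $a_j$ from each side is nonzero, and $\max_ja_j\ge A/2$. Each set $\{a_j\neq0\}$ has at most a fraction $2/K$ of the volume.*
3. *On a set with at least a fraction $1-\eta$ of the volume, $\Phi_w=(b,Aw_J)$ for an index $J$. At a uniform point of this set, $J$ is uniform and independent of $b$.*

Denoising a stack therefore requires decoding one of $K$ codewords in Gaussian noise, and landmarking requires learning at least one codeword. For Theorem 4.3(b), we show that among codes with a given minimum distance, an orthogonal code is the hardest to decode.

## 6 Discussion, Limitations, and Future Work

For surfaces, the sample exponent and the noise threshold are explicit for every $0<\kappa\tau\le1$. For $d\ge3$ they are exact in terms of $\beta_d$, but we locate $\beta_d$ only within a factor $2\sqrt{(d-1)/(d+2)}$. The lower bounds in those dimensions also require $\kappa\tau\le\tau_0$. Petrunin's formula and Bishop's inequality show that Einstein manifolds cannot exceed the rate $\gamma_d$. Whether $\beta_d=\gamma_d$ in general remains open.

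Our results are worst-case and asymptotic, and we have not estimated how large $L$ must be. Theorem 4.2 does not show that the accuracy $\sigma\sqrt{dL}$ is optimal once enough samples are available. Theorem 4.3(b) uses knowledge of $\mathcal M$, and we do not claim that local averaging attains its constant.

## Appendix A. Proofs of the Main Theorems

### Proof of Theorem 4.1

Lemma D.1 gives $\beta_d\le\sqrt2(d-1)$. Propositions 5.1 and 5.2, with an orthonormal code, give $\beta_d\ge(1-4\eta)\gamma$ for all $\gamma<\gamma_d$ and small $\eta$. Hence $\beta_d\ge\gamma_d$.

For the rest of this appendix, set $\beta=\beta_d$, $\eta=\varepsilon/20$ and $\gamma=(1-\eta)\beta$. By the definition of $\beta$, there are arbitrarily large $T$ and manifolds of diameter at most $T$ and volume at least $e^{\gamma T}$. These are $(\gamma,T)$-seeds. Fix one with $T\ge T_0$, and put $\tau_0=\min\{1,\operatorname{reach}N\}$. If $d=2$, use the seed from Proposition 5.1 instead, so that $\tau_0=1$. The resulting stacks satisfy
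$$(1-5\eta)\beta L\le\log K\le\beta L.\tag{A.1}$$

Take $E_0,E_1$ of dimension $D'=\lfloor(D-2m)/2\rfloor\ge D/3$, and draw the $w_j$ independently and uniformly from their spheres. The code fails to be separated with probability at most $K^2e^{-\eta^2D'/2}$. This is $o(1)$ when $C_0$ is large. Any separated code gives the required manifold. ∎

### Proof of Theorem 4.2

**(a)** Draw a random code as above and independent uniform points $p_1,\dots,p_n\in\mathcal S$. Set $x_i=\Phi_w(p_i)+z_i$. The metric of $\mathcal S$ does not depend on $w$, so this is the required data model whenever the code is separated. Reveal the $p_i$ to the estimator.

Since $n\le K$, the number of $i$ with $a_j(p_i)\ne0$ is binomial with mean at most $2$. All these counts are at most $L$, except with probability at most $K(2e/L)^L=o(1)$.

On that event, property 2 shows that the data reduce to independent observations $w_j+s_jg_j$. Here $g_j$ is standard Gaussian and $s_j\ge s:=\sigma/(C_d\sqrt L)$, with $s_j=\infty$ meaning no observation. Less noise can only help, so give the estimator $y_j=w_j+sg_j$ for every $j$.

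Put $\rho=s\sqrt{D'}$, which is $o(1)$. With probability $1-o(1)$, all $\|y_j\|\le2$. The posterior density of $w_j$ on its sphere is proportional to
$$v\mapsto\exp\left(-\frac{\|y_j\|}{2s^2}\Bigl\|v-\frac{y_j}{\|y_j\|}\Bigr\|^2\right).$$
This function is at most $1$ everywhere and at least $e^{-D'}$ on a cap of chordal radius $\rho$. Every cap of radius $\rho/100$ therefore has posterior mass at most $e^{D'}50^{-(D'-1)}\le e^{-D'}$.

Suppose $\operatorname{dist}(\hat q,\Phi_w(\mathcal S))<A\rho/400$. By property 2, the component of $\hat q$ in $E_0$ or $E_1$ is within $A\rho/400$ of some $aw_j$ with $a\ge A/2$. Its normalization is then within $\rho/100$ of $w_j$. A union bound gives this event posterior probability at most $Ke^{-D'}=o(1)$.

Thus some separated code makes the error at least $A\rho/400\ge c\sigma\sqrt{D/L}$ with probability $1-o(1)$.

**(b)** Put $\ell=\log n\le CdL$ and $r_i=\|x_{i,\natural}-x_{1,\natural}\|$. Taking $C_0$ large makes $D/\ell$ exceed any given constant.

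By Lemma D.1, given $x_{1,\natural}$, the number of $i\ge2$ with $r_i\le\sigma$ is binomial with mean at least
$$c_d(n-1)\sigma^d/V_d(L)\ge e^{\varepsilon\beta L/2}.$$
It exceeds $D$ with probability $1-o(1)$.

Gaussian and chi-square tail bounds show that, with probability $1-o(1)$, all $i\ge2$ satisfy
$$\bigl|\|x_i-x_1\|^2-2\sigma^2D-r_i^2\bigr|\le C\sigma r_i\sqrt\ell+C\sigma^2\sqrt{D\ell}\le\tfrac12r_i^2+C'\sigma^2\sqrt{D\ell}.$$
Every selected neighbor therefore has $r_i^2\le C\sigma^2\sqrt{D\ell}<4\tau^2$.

By (D.1), we can write $x_{i,\natural}=\exp_{x_{1,\natural}}(v_i)$ with $\|v_i\|\le\pi r_i/2$. Let $\bar v$ be the mean of the selected $v_i$. Since $\|\exp_x(v)-x-v\|\le\|v\|^2/2$, the distance from the signal average to $\exp_{x_{1,\natural}}(\bar v)\in\mathcal M$ is at most
$$\max_i\|v_i\|^2\le C\sigma^2\sqrt{D\ell}\le C\sigma\sqrt\ell.$$

For a fixed set of $D$ indices, the noise average has norm above $\sigma(1+2\sqrt\ell)$ with probability at most $e^{-2D\ell}$. A union bound over at most $e^{D\ell}$ sets completes the proof. ∎

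### Proof of Theorem 4.3

**(a)** Use a stack with a separated code. Since $\mathcal M$ is known, the other samples carry no information about $x_{1,\natural}$. Condition on the set in property 3 and reveal $b$. The points $Aw_j$ are at least $2\tau$ apart, so an estimate with error below $\tau$ identifies $J$.

The log likelihood ratio of $\mathcal N(Aw_J,\sigma^2I)$ to $\mathcal N(0,\sigma^2I)$ has law $\mathcal N(\mu,2\mu)$ under the first distribution, where
$$\mu=\frac{A^2}{2\sigma^2}\le\frac{\beta L}{(1-\eta)(1+20\eta)}\le(1-7\eta)\beta L.$$
The decoding regions are disjoint. Changing measure on them bounds the success probability by
$$\mathbb P[\mathcal N(\mu,2\mu)>t]+e^t/K.$$
For $t=(1-6\eta)\beta L$, this is $o(1)$ by (A.1). The unconditional success probability is at most $\eta+o(1)\le\varepsilon$.

**(b)** Write $x_1=x_\natural+z$. A nearest point satisfies
$$\langle z,\hat x-x_\natural\rangle\ge\tfrac12\|\hat x-x_\natural\|^2.\tag{A.2}$$
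Let $W_x$ be the supremum in Lemma D.3.

*Near points.* Suppose $d_{\mathcal M}(\hat x,x_\natural)\le4\tau$. By (D.1), this distance is at most $2\|\hat x-x_\natural\|$. Integrating along a geodesic in (A.2) gives $\|\hat x-x_\natural\|\le4W_{x_\natural}$. The right side is at most $C\sigma\sqrt d$ with probability at least $1-e^{-d}$.

*Far points.* It remains to show that $d_{\mathcal M}(\hat x,x_\natural)>4\tau$ has probability $o(1)$. Let $\delta=\varepsilon\tau/24$, and let $\mathcal C$ be a maximal intrinsically $\delta$-separated set. Write $c(x)$ for the intrinsically nearest point of $\mathcal C$. By Lemma D.1, $|\mathcal C|\le e^{(\beta+o(1))L}$, and $c(x_\natural)$ takes each value with probability at most $C_d/|\mathcal C|$.

Lemma D.3 with $t=2\sqrt{\beta L}$ gives $\max_{c\in\mathcal C}W_c\le3\tau$ with probability $1-o(1)$. On this event, $|\langle z,x-c(x)\rangle|\le3\delta\tau$ for all $x\in\mathcal M$.

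Put $c=c(x_\natural)$ and $c'=c(\hat x)$. In the far case $d_{\mathcal M}(c,c')\ge\pi\tau$, so $r=\|c-c'\|\ge2\tau$ by (D.1). From (A.2),
$$\langle z,c'-c\rangle\ge\tfrac12(r-2\delta)^2-6\delta\tau\ge\tfrac12r^2(1-5\delta/\tau).$$
Set $z'=z/(1-\varepsilon/4)$. Then the following event $\mathcal E_c$ occurs: $c+z'$ is strictly closer to some $c'\in\mathcal C$ with $d_{\mathcal M}(c,c')\ge\pi\tau$ than to $c$. The variance $s^2$ of each coordinate of $z'$ is at most $(1-\varepsilon/2)\sigma_\star^2$. Hence $s\to0$ and $\log|\mathcal C|\le(1-\varepsilon/3)\tau^2/s^2$.

Call distinct net points *adjacent* if their intrinsic distance is below $\pi\tau$. Degrees are bounded by some $k=k(d,\varepsilon)$. Mark each point independently with probability $1/2$, and let $I$ consist of the marked points with no marked neighbor. The points of $I$ are at Euclidean distance at least $2\tau$ from each other. Any nonadjacent pair lies in $I$ with probability at least $4^{-k-1}$.

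For fixed $z'$, apply this to $c$ and one witness of $\mathcal E_c$. Summing over $c$ gives
$$\sum_{c\in\mathcal C}\mathbb P[\mathcal E_c]\le4^{k+1}\,\mathbb E\bigl[\,|I|\operatorname{err}_s(I)\bigr]=o(|\mathcal C|),$$
where $\operatorname{err}_s$ is the decoding error bounded in Lemma D.4. Since $z$ is independent of $x_\natural$, we conclude that $\mathbb P[\mathcal E_{c(x_\natural)}]=o(1)$. ∎

## Appendix B. Constructing the Stack

We prove Proposition 5.2. First dilate $N$ by $1+\eta$. It now has curvature at most $1/(1+\eta)$ and reach at least $(1+\eta)\tau$. Its balls of radius $(1+\eta)T$ have volume at least $e^{\gamma T}$.

We choose, in order, a large $\Lambda=\Lambda(d)\ge7$, a small $\xi=\xi(\eta)\le\eta/8$, and large $R$ and $S$ depending only on $d,\eta$. Finally we choose $T_0$. A maximal $S$-separated subset of $N$ will be the set of *sites*.

**Step 1: A slow cutoff.** For each site $p$, there is a smooth function $\rho$ with $|\rho-d_N(\cdot,p)|\le2$ and $\|\nabla\rho\|,\|\nabla^2\rho\|\le C_d$. To obtain it, interpolate the values of $d_N(\cdot,p)$ on a maximal $1$-separated set by a partition of unity supported on balls of radius $2$. Lemma D.1 bounds the overlaps and the derivatives.

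Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Set
$$\chi=\Lambda\,\zeta\left(\frac{\log(\rho+3)}{\log R}\right).$$
For large $R$, this equals $\Lambda$ on $B(p,5)$, vanishes outside $B(p,R)$, and satisfies
$$(1+d_N(x,p))\bigl(\|\nabla\chi\|+\|\nabla^2\chi\|\bigr)\le C_d\Lambda/\log R\le\xi.\tag{B.1}$$
The supports for different sites are disjoint. From now on $\chi$ denotes the sum over sites, and $p$ denotes the nearest site.

**Step 2: Sheets and tubes.** Suppose each site has been assigned a perfect matching between the indices on side $0$ and those on side $1$. Step 5 chooses these matchings.

Sheet $j$ is a copy of $N$ with the open balls of radius $1/2$ around the sites removed. At each site, glue matched sheets along their boundary spheres. This gives $\mathcal S$. Outside the unit balls around the sites, map sheet $j$ by
$$\Phi_w(x)=\bigl(x,\ \chi(x)(x-p),\ (A+\chi(x))w_j\bigr).\tag{B.2}$$

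Fix a smooth nondecreasing function $\vartheta$ that equals $-1$ near $0$, equals $1$ on $[1,\infty)$, and has a simple zero at $1/2$. Above $B(p,5)$, identify a matched pair of sheets $j,k$ with the two halves of the *tube*
$$\mathcal T_p=\{(x,t)\in B(p,5)\times\mathbb R:\ t^2=\vartheta(d_N(x,p))\}.$$
Map the tube by
$$\Phi_w(x,t)=\Bigl(x,\ \Lambda(x-p),\ (A+\Lambda)\bigl(\tfrac{1+t}2w_j+\tfrac{1-t}2w_k\bigr)\Bigr).\tag{B.3}$$
The formulas agree where $1\le d_N(x,p)\le5$, since $t=\pm1$ there.

Matched codewords are orthonormal. Hence the induced metric is independent of the code, and all sheets are isometric. The function $a_j$ vanishes outside sheet $j$ and the other halves of its tubes. This proves property 2.

**Step 3: Curvature.** For any regular curve $c$ in a submanifold, the curvature of the submanifold in the direction $c'$ is at most $\|c''\|/\|c'\|^2$.

Differentiate (B.2) along a unit-speed geodesic of $N$ with velocity $v$, and put $\lambda=\sqrt{1+\chi^2}$. By (B.1),
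$$\|\Phi_w'-(v,\chi v,0)\|\le\xi,\qquad\|\Phi_w''\|\le\frac{\lambda}{1+\eta}+2\xi.\tag{B.4}$$
Since $\lambda\ge1$ and $\xi\le\eta/8$, the curvature is at most $\bigl((1+\eta)^{-1}+2\xi\bigr)/(1-\xi)^2\le1$.

On $\mathcal T_p$, the defining function $t^2-\vartheta(d_N(x,p))$ has gradient bounded below and Hessian bounded above, by Lemma D.1. Thus $\mathcal T_p\subset\mathbb R^{m+1}$ has curvature at most $C_d$. The map (B.3) is affine, with singular values in $[\Lambda/2,2\Lambda]$. Its image has curvature at most $8C_d/\Lambda\le1$.

**Step 4: Reach.** Let the code be separated. Suppose $X,Y\in\mathcal S$ have images at distance $r<2\tau$. By Lemma D.2, it suffices to prove $d_{\mathcal S}(X,Y)\le\pi$.

The base points $x,y\in N$ satisfy $\|x-y\|<2\tau$. Apply (D.1) with reach $(1+\eta)\tau$. A minimizing geodesic from $x$ to $y$ has length $\ell<\pi$, and $\|x-y\|\ge\theta\ell$ for some $\theta=\theta(\eta)\in(2/\pi,1]$.

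*Case (i): the geodesic avoids the unit balls around the sites.* For $j\ne k$ and $a,a'\ge A$,
$$\|aw_j-a'w_k\|^2\ge(1-\eta)(a^2+a'^2)\ge4\tau^2.$$
So $X$ and $Y$ lie on the same sheet. Along the lifted geodesic, (B.1) and (B.4) show that $\Phi_w'$ is within $5\xi$ of $(v,\chi(x)v,0)$. With $\lambda=\lambda(x)$, integration gives
$$d_{\mathcal S}(X,Y)\le(\lambda+5\xi)\ell,\qquad r\ge(\lambda\theta-5\xi)\ell.$$
Choose $\xi$ so that $1+5\xi\le\frac\pi2(\theta-5\xi)$. Then $d_{\mathcal S}(X,Y)\le\pi r/2<\pi$.

*Case (ii): the geodesic meets $B(p,1)$.* Both points lie on tubes at $p$. Distinct tubes there are at least $\Lambda\sqrt{1-\eta}>2$ apart, so the points lie on the same tube. Their coordinates $(x,t)$ differ by at most $4/\Lambda$. Hence $\ell\le2\pi/\Lambda\le1$, and the geodesic stays in $B(p,2)$.

Above this ball, normal coordinates identify $\mathcal T_p$, with bounded distortion, with the fixed compact connected hypersurface $\{t^2=\vartheta(\|v\|),\ \|v\|\le2\}$. On that hypersurface, intrinsic distance is at most a constant times Euclidean distance. After applying (B.3), we get $d_{\mathcal S}(X,Y)\le C_d'$, with $C_d'$ independent of $\Lambda$.

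For large $\Lambda$, a minimizing geodesic from $X$ to $Y$ stays in the tube, because its base point moves at speed at most $1/\Lambda$. Its curvature is then at most $8C_d/\Lambda$. Taylor's formula gives $d_{\mathcal S}(X,Y)\le r+4C_dC_d'^2/\Lambda\le3$. This proves property 1.

**Step 5: Volume and diameter.** The part of a sheet above $B(p,R)$ is connected because $d\ge2$. Its diameter and volume are at most some $C_1=C_1(d,\eta)$.

For large $T_0$ there are at least two sites. Packing unit balls along a minimizing geodesic from $p$ to another site shows that $B(p,S/2)\setminus B(p,R)$ has volume at least $c_d(S/2-R-2)$. For large $S$, the part of each sheet outside all the balls $B(p,R)$ therefore has volume at least $1$, and carries at least a fraction $1-\eta$ of the sheet. There (B.2) reads $(x,0,Aw_j)$. This proves property 3 and the volume bound.

A geodesic of length $\ell$ in $N$ meets at most $1+\ell/(S-2R)$ of the balls $B(p,R)$. Rerouting it inside each ball shows that, for large $S$, points on the same sheet satisfy
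$$d_{\mathcal S}(X,Y)\le(1+\eta)\,d_N(x,y)+C_1.\tag{B.5}$$

Let $T'=(1+\eta)T+S$ and $Q=\lceil e^{(1-\eta)\gamma T}\rceil$. By Lemma D.1, every ball $B(p,T')$ contains at least $c\,e^{\gamma T}$ sites, where $c=c(d,S)$. Color the sites independently and uniformly with the $2Q$ colors in $\mathbb Z_Q\times\{+,-\}$.

The probability that $B(p,T')$ misses a color is at most $2Q\exp(-ce^{\eta\gamma T}/4)$. This event depends only on the corresponding events at sites within distance $2T'$, of which there are at most $e^{C_dT}$. For large $T_0$, the Lovász local lemma gives a coloring in which every $B(p,T')$ contains every color.

Index the sheets by $\{0,1\}\times\mathbb Z_Q^k$, with the first coordinate as the side. For $h\in\mathbb Z_Q$, let
$$\pi_h(u_1,\dots,u_k)=(u_2,\dots,u_k,u_1+h).$$
At a site of color $(h,\pm)$, match $(0,u)$ with $(1,\pi_h^{\pm1}u)$.

Start on any boundary sphere of sheet $(i,u)$, and choose any $h$. By (B.5), we can reach a boundary sphere of sheet $(1-i,\pi_hu)$ by a path of length at most
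$$(1+\eta)(T'+1)+C_1\le(1+3\eta)T.$$
Any word can be reached in exactly $k$ such moves. One extra initial move corrects the side if necessary. Consequently
$$\operatorname{diam}\mathcal S\le k(1+3\eta)T+C_2,$$
where $C_2$ depends on $N$ and $T$ but not on $k$. Take $k=\lfloor(L-C_2)/((1+3\eta)T)\rfloor$ and $K=2Q^k$. Since $(1-\eta)/(1+3\eta)>1-4\eta$ and $Q\le e^{\gamma T}$, the bounds on $K$ hold for large $L$. ∎

## Appendix C. Constructing the Seeds

We prove Proposition 5.1. Let $\mathbb H$ be $d$-dimensional hyperbolic space with sectional curvature $-a^2$, where
$$a^2=\frac{d+2}{2(d-1)}.$$
Its volume growth rate is $(d-1)a=\gamma_d$. Fix $0<\eta\le1/50$ with $(1+2\eta)\gamma<\gamma_d$.

It suffices to embed a closed quotient of $\mathbb H$ of injectivity radius greater than $T$, with curvature at most $1$ and with lengths multiplied by factors in $[1,1+2\eta]$. Every ball of radius $T$ then has volume at least $c_de^{\gamma_dT/(1+2\eta)}\ge e^{\gamma T}$.

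### C.1 Harmonic Coordinates in Every Dimension

Let $G=\mathrm{Isom}^+(\mathbb H)$. Millson [16] provides a torsion-free cocompact arithmetic lattice $\Gamma<G$ with positive first Betti number. Its commensurator is dense in $G$ [17]. A nonzero integral cohomology class gives a nonconstant harmonic function $u:\mathbb H\to\mathbb R$ such that $u\circ\alpha-u$ is an integer constant for each $\alpha\in\Gamma$.

Fix a unit tangent vector $v_0$, and define $f:\Gamma\backslash G\to\mathbb R^2$ by
$$f(g)=\bigl(du(gv_0)^2,\ \nabla^2u(gv_0,gv_0)^2\bigr).$$
Averaged over directions at a point, the two components equal $\|\nabla u\|^2/d$ and $2\|\nabla^2u\|_F^2/(d(d+2))$. The second formula uses $\Delta u=0$. Bochner's identity on $\Gamma\backslash\mathbb H$ gives
$$\int\|\nabla^2u\|_F^2=(d-1)a^2\int\|\nabla u\|^2=\frac{d+2}2\int\|\nabla u\|^2.$$
Hence $f$ has mean $(\mu,\mu)$ for some $\mu>0$.

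**Lemma C.1 (Uniform Averaging).** *The constant $(\mu,\mu)$ is a uniform limit on $G$ of finite convex combinations $\sum_i\nu_if(g_i\,\cdot)$, with each $g_i$ in the commensurator.*

**Proof.** For $c$ in the commensurator, let $\mathsf T_cf(g)$ be the average of $f(bg)$ over the finitely many cosets $\Gamma b\subset\Gamma c\Gamma$. This Hecke operator preserves $\Gamma$-invariance. It commutes with right translations, so it preserves the mean. It increases neither the supremum norm nor the Lipschitz constant for a left-invariant metric.

By Arzelà–Ascoli, the closed convex hull of all $\mathsf T_{c_1}\cdots\mathsf T_{c_k}f$ is compact in the uniform norm. Let $f_*$ be its unique element of least $L^2$ norm. Jensen's inequality gives $\|\mathsf T_cf_*\|^2\le\mathsf T_c\|f_*\|^2$ pointwise. Minimality forces $\mathsf T_cf_*=f_*$ and equality everywhere. Hence $f_*(cg)=f_*(g)$ for all $c$ and $g$. By density $f_*$ is constant, so it equals its mean. ∎

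Take such a combination and a large integer $Q$. Put $u_i=u\circ g_i$ and
$$F=\left(\sqrt{\frac{\nu_i}\mu}\,\frac Q{2\pi}\,e^{2\pi\mathrm iu_i/Q}\right)_i.$$
Along any unit-speed geodesic,
$$\|F'\|^2=\sum_i\frac{\nu_i}\mu(u_i')^2,\qquad\|F''\|^2=\sum_i\frac{\nu_i}\mu\Bigl((u_i'')^2+\frac{4\pi^2}{Q^2}(u_i')^4\Bigr).$$
Both can be made uniformly as close to $1$ as we wish.

The map $F$ is invariant under a finite-index subgroup of $\Gamma$. By residual finiteness, a further finite-index subgroup has a quotient of injectivity radius greater than $T$. Append a sufficiently small multiple of a smooth embedding of this quotient to make $F$ injective. Dilating by $1+\eta$ gives the required seed.

### C.2 Surfaces of Reach One

The previous construction gives no quantitative bound on the reach. For $d=2$ we use the Abel–Jacobi map instead.

Let $X_i=\Gamma_i\backslash\mathbb H$ be a tower of principal congruence covers of a closed arithmetic surface defined over $\mathbb Q$, with $\bigcap_i\Gamma_i=\{1\}$. The covers are normal, and their injectivity radii tend to infinity. We use two known results.

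- The first nonzero Laplace eigenvalues of the $X_i$ are bounded away from zero (Selberg and Jacquet–Langlands; see [18]).
- If $(\omega_k)$ is an orthonormal basis of holomorphic $1$-forms on $X_i$, then the lift of $\sum_k|\omega_k|^2$ converges to a positive multiple of the hyperbolic metric (Kazhdan; see [13]).

Let $J=J_i:\mathbb H\to\mathbb C^{\mathrm{genus}(X_i)}$ be the map $x\mapsto(\int^x\omega_k)_k$, scaled so that this multiple is $1$.

In the disc model, the kernels $\sum_k\omega_k(z)\overline{\omega_k(w)}$ are locally bounded, holomorphic in $(z,\bar w)$, and determined by their diagonals. They therefore converge, with all derivatives, to a multiple of $(1-z\bar w)^{-2}$. Integrating gives
$$\|J(x)-J(y)\|^2\longrightarrow\psi(d_{\mathbb H}(x,y)),\qquad\psi(r)=4\log\cosh\frac r{\sqrt2}=r^2-\frac{r^4}{12}+O(r^6).\tag{C.1}$$
By normality of the covers, the convergence is uniform, with derivatives, over pairs at bounded distance. The expansion shows that the speed and acceleration of $J$ along unit-speed geodesics both tend uniformly to $1$.

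**Lemma C.2 (Distant Points Stay Apart).** *There is $R$ such that, for all large $i$, the inequality $\|J(x)-J(y)\|<3$ implies $d_{\mathbb H}(x,\alpha y)\le R$ for some $\alpha\in[\Gamma_i,\Gamma_i]$.*

**Proof.** Constants in this proof do not depend on $i$. Project a path from $x$ to $y$ to a path $c$ in $X_i$. After a small perturbation, its endpoints $\bar x,\bar y$ are distinct.

The current dual to $c$ has a Hodge decomposition $df+*dU+h$. Here $\Delta U=\pm(\delta_{\bar y}-\delta_{\bar x})$, and the harmonic part satisfies $\|h\|_2\le C\|J(x)-J(y)\|\le C'$.

The form $\omega=*dU+h$ is harmonic away from the endpoints. Its periods there are intersection numbers with $c$, so $\omega=d\theta$ for a function $\theta$ with values in $\mathbb R/\mathbb Z$. Each regular level set of $\theta$ consists of closed curves and one arc joining the endpoints. It is homologous to $c$, because both are dual to $[\omega]$.

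Subtract from $U$ the two local Green functions, cut off to the unit discs around $\bar x,\bar y$. The remainder has Laplacian bounded in $L^2$. By the spectral gap, its gradient is bounded in $L^2$ as well. Thus $\omega$ is bounded in $L^2$ outside the unit discs. Being harmonic, it is bounded pointwise outside the discs of radius $2$.

Multiply $e^{2\pi\mathrm i\theta}$ by a cutoff that vanishes within distance $2$ of the endpoints and equals $1$ beyond distance $3$. The resulting function $\phi$ has $\|\nabla\phi\|_2,\|\nabla\phi\|_\infty\le C$. The spectral gap gives $\|\phi-m\|_2\le C$, where $m$ is the mean of $\phi$.

Choose a regular value $t$ with $|e^{2\pi\mathrm it}-m|\ge1/2$. Each point of $\{\theta=t\}$ farther than $3$ from the endpoints is the center of a disc of fixed radius on which $|\phi-m|\ge1/4$. Only boundedly many such discs can be disjoint. The level set is therefore covered by boundedly many unit discs, and each component has diameter at most a constant $R$.

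Once the injectivity radius exceeds $R$, the closed components are contractible, and the arc is homotopic to a path of length at most $R$. Thus $c$ is homologous to that path, which is the claim. ∎

Let $\Pi$ be the period lattice of $J$, let $Q$ be a large integer, and let $\Gamma'$ be the kernel of $\Gamma_i\to H_1(X_i;\mathbb Z/Q\mathbb Z)$. Then $J$ maps $N=\Gamma'\backslash\mathbb H$ into the flat torus with lattice $Q\Pi$.

Embed the torus with lattice $\Pi$ isometrically, by Nash's theorem, and dilate by $Q$. Its reach tends to infinity with $Q$. Compose with $J$ and dilate by $1+\eta$. For large $i$, and then large $Q$, this immersion of $N$ has curvature at most $1$ and multiplies lengths by factors in $[1,1+2\eta]$.

Suppose two points have images at distance less than $2$. Apply (D.1) to the torus. Since $\Gamma'$ maps onto $Q\Pi$, the points have lifts with $\|J(x)-J(y)\|\le2.1$. Commutators lie in $\Gamma'$ and preserve $J$, so Lemma C.2 lets us assume $d_{\mathbb H}(x,y)\le R$.

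Now (C.1) gives $\psi(d_{\mathbb H}(x,y))\le5<\psi(3)$. The induced distance is therefore at most $3(1+2\eta)<\pi$. By Lemma D.2, the immersion is an embedding of reach at least $1$. ∎

## Appendix D. Supporting Lemmas

**Lemma D.1 (Bounded Geometry).** *Curvature at most $1$ implies sectional curvatures in $[-2,1]$ and injectivity radius at least $\pi$. Consequently:*

- *$c_dr^d\le\operatorname{vol}B(x,r)\le C_dr^d$ for $r\le4$;*
- *$\operatorname{vol}B(x,r)\le C_de^{\sqrt2(d-1)r}$ for all $r$;*
- *normal coordinates have bounded distortion on balls of radius $2$, and the distance function has Hessian at most $C/r$ in norm at distance $0<r\le2$.*

**Proof.** Polarization gives $\|\mathrm{II}(u,v)\|\le1$ for unit vectors. The Gauss equation then gives the sectional bounds. Conjugate points are at least $\pi$ apart along geodesics, and closed geodesics have length at least $2\pi$ by Fenchel's theorem. Klingenberg's lemma bounds the injectivity radius. The remaining claims are the Bishop, Günther, Rauch and Hessian comparison theorems. ∎

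We use the following characterization [19, Theorem 1]. A closed set $\mathcal M$ has reach at least $\tau$ if and only if all $x,y\in\mathcal M$ satisfy
$$\|x-y\|<2\tau\ \Longrightarrow\ d_{\mathcal M}(x,y)\le2\tau\arcsin\frac{\|x-y\|}{2\tau}.\tag{D.1}$$
The right side is at most $\frac\pi2\|x-y\|$.

**Lemma D.2 (A Reach Criterion).** *Let $\Phi$ be an isometric immersion of curvature at most $1$, and let $\tau\le1$. Suppose that points with images less than $2\tau$ apart have intrinsic distance at most $\pi$. Then $\Phi$ is an embedding of reach at least $\tau$.*

**Proof.** Consider a geodesic of length $\ell\le\pi$ whose chord has length $r<2\tau$. Projecting onto its tangent at the midpoint gives
$$r\ge\int_{-\ell/2}^{\ell/2}\cos t\,dt=2\sin(\ell/2).$$
This proves injectivity. By convexity, $\ell\le2\arcsin(r/2)\le2\tau\arcsin(r/(2\tau))$, which is (D.1). ∎

**Lemma D.3 (Local Tangent Width).** *Suppose $\mathcal M$ has curvature at most $1$. Let $W_x$ be the supremum of $\langle z,v\rangle$ over unit tangent vectors $v$ based in $B(x,4)$. Then*
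$$\mathbb P[W_x>C\sigma\sqrt d+\sigma t]\le e^{-t^2/2}.$$

**Proof.** By Bishop–Gromov, $B(x,4)$ has an $r$-net of size $(C/r)^d$ for $r\le1$. Parallel transport over length $r$ moves a unit vector by at most $r$ in $\mathbb R^D$. The unit vectors in question therefore have covering numbers at most $(C/r)^{2d}$. Apply Dudley's entropy bound and Gaussian concentration. ∎

For a finite set $I$, let $\operatorname{err}_s(I)$ be the error probability of nearest-point decoding for a uniform element of $I$ in $\mathcal N(0,s^2\mathrm{Id})$ noise.

**Lemma D.4 (Orthogonal Codes Are Hardest).** *Fix $\varepsilon'>0$. As $s/\tau\to0$, we have $\operatorname{err}_s(I)\to0$, uniformly over sets $I$ with minimum distance at least $2\tau$ and $\log|I|\le(1-\varepsilon')\tau^2/s^2$.*

**Proof.** Write $I=\{c_1,\dots,c_K\}$ and $G_j=\langle c_j,g\rangle/s$, with $g$ standard Gaussian. By a change of measure, the success probability is
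$$K^{-1}\,\mathbb E\max_j\exp\bigl(G_j-\tfrac12\mathbb EG_j^2\bigr).$$
Approximate the maximum by $F(y)=(\sum_je^{py_j})^{1/p}$ with $p>1$. Its derivatives satisfy $\sum_kF_{jk}=F_j$, and $F_{jk}\le0$ for $j\ne k$.

Interpolate the covariance $\Sigma$ of $G$ linearly from that of the code $\{\sqrt2\tau e_j\}$ to that of $I$. The quantities $\Delta_{jk}=\Sigma_{jj}+\Sigma_{kk}-2\Sigma_{jk}$ are nondecreasing. Gaussian integration by parts gives
$$\frac d{dt}\mathbb EF\bigl(G-\tfrac12\operatorname{diag}\Sigma\bigr)=\frac12\sum_{j,k}(\dot\Sigma_{jk}-\dot\Sigma_{jj})\,\mathbb EF_{jk}=-\frac14\sum_{j\ne k}\dot\Delta_{jk}\,\mathbb EF_{jk}\ge0.$$
Letting $p\to\infty$ shows that $I$ has no larger error than the orthogonal code.

With $b=\sqrt2\tau/s$, the orthogonal code has error $\mathbb P[b+g_1\le\max_{2\le j\le K}g_j]$. This tends to zero because $b\to\infty$ and $\sqrt{2\log K}\le\sqrt{1-\varepsilon'}\,b$. ∎
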